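# Successively Pruned TD Learning: When the Minimum over Past Q-functions Is Stable under Function Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Successive pruning reduces overestimation by bootstrapping from the minimum of K past versions of one Q-function. It is used with function approximation, but its convergence theory is tabular. We ask whether it preserves the convergence of on-policy linear temporal-difference (TD) learning. The answer depends on how the past versions are stored. 1) The usual contraction argument covers only discount factors γ < 1/√K, and for general sets of lags this is tight up to a constant. 2) With the last K iterates, or with K soft targets in series or in parallel, pruned TD learning converges to the ordinary TD solution for every K and every γ < 1, also from a single trajectory. 3) For the last K iterates with exact fitting, the worst-case rate is exactly γ^{n/K}. 4) With the schedule chosen for Successively Pruned DQN, which refreshes the j-th target every jC steps, on-policy learning can diverge exponentially for every K ≥ 2 once γ is close enough to one.

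## KEYWORDS

Temporal-difference learning; Successive pruning; Target networks; Linear function approximation; Divergence

## 1 INTRODUCTION

Taking the minimum of several value estimates is a standard remedy for overestimation [5, 8]. Xue, Zhang and Dong [15] obtain these estimates from the history of a single learner. Their tabular algorithm uses the last K iterates. Their deep algorithm, Successively Pruned DQN (SPDQN), uses K target networks and copies the online network into the j-th one every jC steps. They also apply the method to actor-critic algorithms, where the critic evaluates the actor's policy with a pruned target.

The basic guarantee for such a critic is that on-policy linear TD learning converges [12]. It rests on a contraction in a weighted Euclidean norm. The minimum of K functions is nonexpansive in the maximum norm, but it can expand the Euclidean norm by √K. It is therefore unclear whether a pruned critic is stable even on-policy, and whether the different ways of storing the past are interchangeable.

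Section 2 gives the setting. Section 3 shows that the factor √K can cause divergence. Section 4 proves convergence by measuring the changes of the Q-function instead of its error. Section 5 treats the SPDQN schedule, and Section 6 concludes. Our contributions are the following.

- We show that the minimum over a sliding window, or over serial or parallel soft targets, does not increase the sum of squared increments of a sequence, apart from an initial term. This yields geometric convergence for all K and all γ < 1 (Theorem 1), a sharp rate (Theorem 2), and almost sure convergence under Markovian sampling (Theorem 3).
- We show that the SPDQN schedule can diverge for every K ≥ 2 (Theorem 4). The example has one action, zero rewards, on-policy weights and exact least-squares fits.

**Related Work.** The convergence theorem of [15] is tabular and uses the maximum norm. So does the Generalized Q-learning theorem of Lan et al. [8], which Hendawy et al. [7] apply to the minimum of an online and a target network. Lee and He [10] prove convergence of linear TD learning with one averaged or periodic target. Later work studies how a target network can stabilize learning with function approximation [3, 4, 9, 16] and how to choose its period in the tabular case [13]. These target-network analyses involve no minimum over stored functions. We know of no earlier convergence or divergence theorem for successive pruning with function approximation.

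Lemma 2 belongs to the family of variation-diminishing inequalities for maximal operators. Its closest relative is the theorem of Carneiro and Svaiter [2] for the heat and Poisson kernels. The sliding-window case is elementary, and we do not claim that inequality as new. For soft targets we use storage functions in the sense of Willems [14]. We also use Halmos's dilation [6], Singer's difference sets [11] and the Poisson-equation method [1].

## 2 MARKOV DECISION PROCESS

Fix a finite MDP, a policy and a discount factor $\gamma\in(0,1)$. Assume that the state-action pairs form an irreducible Markov chain on a set $X$, with transition matrix $P$, stationary distribution $\mu$ and mean reward $R$. Put $D=\operatorname{diag}(\mu)$ and $\|f\|^2=\sum_z\mu(z)f(z)^2$.

The feature matrix $\Phi$ has rows $\phi(z)^\top$ and full column rank. Let $\mathcal V$ be its range, $\Pi$ the orthogonal projection onto $\mathcal V$, and $Tf=R+\gamma Pf$. Jensen's inequality gives $\|Pf\|\le\|f\|$. Hence $\Pi T$ is a $\gamma$-contraction, and its fixed point $Q^\star$ is the TD solution [12]. We call these data a *problem*.

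Learning proceeds in rounds. During round $n$ the targets $U_n^1,\dots,U_n^K\in\mathcal V$ are frozen, and the online function $Q_n\in\mathcal V$ is updated by

$$Y_n=\min_jU_n^j,\qquad Q_{n+1}=Q_n+\Lambda(\Pi TY_n-Q_n).\tag{1}$$

The minimum is pointwise. The operator $\Lambda$ is self-adjoint on $\mathcal V$, with eigenvalues in $(0,1]$. Exact fitting is $\Lambda=I$. Taking $C$ expected gradient steps of size $\alpha\le1/\lambda_{\max}(\Phi^\top D\Phi)$ gives $\Lambda=I-(I-\alpha\Phi\Phi^\top D)^C$.

We compare three rules, with rates $\tau_j\in(0,1]$ or integer periods $c_j\ge1$.

- **Serial:** $U_n^1=(1-\tau_1)U_{n-1}^1+\tau_1Q_n$, and $U_n^j=(1-\tau_j)U_{n-1}^j+\tau_jU_{n-1}^{j-1}$ for $j\ge2$.
- **Parallel:** $U_n^j=(1-\tau_j)U_{n-1}^j+\tau_jQ_n$ for all $j$.
- **Periodic:** $U_n^j=Q_{c_j\lfloor n/c_j\rfloor}$.

The serial rule with all $\tau_j=1$ is the sliding window $Y_n=\min(Q_n,\dots,Q_{n-K+1})$ of [15]. The periodic rule with $c_j=j$ is the SPDQN schedule. Our counterexamples have one action per state, so they apply however the next action is selected.

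## 3 ANALYSIS OF THE PRUNED TARGET

We first show that the expansion caused by the minimum can be sustained over time. The following classical fact [6] lets us build features to order.

**Lemma 1.** *If $G$ is symmetric and $0\preceq G\preceq I$, then*

$$\begin{pmatrix}G&\sqrt{G-G^2}\\ \sqrt{G-G^2}&I-G\end{pmatrix}$$

*is an orthogonal projection. For any matrix $B$ of spectral norm at most $1/2$, one may take $G=\begin{pmatrix}I/2&B\\B^\top&I/2\end{pmatrix}$.*

*Proof.* The first matrix is symmetric and equals its square. The second is within spectral distance $1/2$ of $I/2$. ∎

**Proposition 1.** *For a set $L$ of $K$ nonnegative lags, consider $Q_{n+1}=\Pi T\min_{t\in L}Q_{n-t}$.*

*1) If $\gamma<1/\sqrt K$, then $Q_n\to Q^\star$ on every problem.*

*2) If $K-1$ is a prime power and $2/\sqrt{K-1}<\gamma<1$, there are a set $L\ni0$, a problem and an initial history for which $Q_n$ diverges exponentially.*

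*Proof.* Part 1 follows from $\|Q_{n+1}-Q^\star\|^2\le\gamma^2\sum_{t\in L}\|Q_{n-t}-Q^\star\|^2$.

For part 2, let $N=K^2-K+1$. Singer's theorem [11] gives a $K$-element set $L\subset\{0,\dots,N-1\}$ such that every nonzero residue modulo $N$ is the difference of exactly one ordered pair from $L$. After a translation, $0\in L$.

Let $\Theta$ be the cyclic shift on $\mathbb R^N$, with coordinate vectors $e_n=\Theta^ne_0$, and put $M_\lambda=\sum_{t\in L}\lambda^{-t}\Theta^{-t}$. Then $M_1M_1^\top=(K-1)I+\mathbf 1\mathbf 1^\top$. For some $\lambda>1$, the matrix $B=(\lambda/\gamma)\Theta M_\lambda^{-1}$ therefore has norm at most $1/2$. Lemma 1 gives a projection on four blocks of $N$ states that maps $(0,w,0,0)$ to a vector with first block $Bw$.

Let the $i$-th state of block 2 move to the $i$-th state of block 1. Let each state of the other blocks move to its own extra state, on which all features vanish. Join these disjoint paths into one cycle, so that $\mu$ is uniform, and set $R=0$.

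Suppose $-Q_{n-t}=\lambda^{n-t}e_{n-t}$ on block 1 for all $t\in L$. These vectors have disjoint supports, so their maximum is $\lambda^nM_\lambda e_n$. Thus $-Q_{n+1}=\gamma\lambda^n\Pi(0,M_\lambda e_n,0,0)$, whose first block is $\lambda^{n+1}e_{n+1}$. This formula defines a divergent solution in $\mathcal V$ for all $n\in\mathbb Z$. ∎

A proof of convergence for all $\gamma$ must therefore use how the stored functions are related in time.

## 4 SUCCESSIVELY PRUNED TD LEARNING

### 4.1 Increment analysis of the pruned target

Write $\Delta x_n=x_n-x_{n-1}$ and $\eta_\pm(v)=\max(\pm v,0)^2$. Write $a_n\precsim b_n$ if the partial sums of $a_n-b_n$ are bounded above.

If $v_n=(1-\tau)v_{n-1}+\tau f_n$ with $\tau\in(0,1]$, and $\eta\ge0$ is convex, then

$$\eta(v_n)+\tfrac{1-\tau}{\tau}\big[\eta(v_n)-\eta(v_{n-1})\big]\le\eta(f_n),\quad\text{and so}\quad\eta(v_n)\precsim\eta(f_n).\tag{2}$$

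Thus a single soft target does not increase the sum of squared increments. The next lemma says that the minimum of $K$ targets does not either.

**Lemma 2.** *Let $u_n^1,\dots,u_n^K$ be obtained from a real sequence $x_n$ by the serial or the parallel rule, and let $y_n=\min_ju_n^j$. Then $(\Delta y_n)^2\precsim(\Delta x_n)^2$.*

*Proof.* In the parallel case, number the targets so that $\tau_1$ is largest. Put $v_n^j=\Delta u_n^j$. By (2), $\eta_\pm(v_n^1)\precsim\eta_\pm(\Delta x_n)$ under both rules. We prove $\eta_\pm(\Delta y_n)\precsim\eta_\pm(\Delta x_n)$ for each sign.

*Serial rule, decreases.* For $j\ge2$ we have $u_n^j\ge y_{n-1}$. So $\Delta y_n<0$ forces $y_n=u_n^1$, and then $\Delta y_n\ge v_n^1$. Hence $\eta_-(\Delta y_n)\le\eta_-(v_n^1)$.

*Serial rule, increases.* For $j\ge2$ we have $v_{n+1}^j=(1-\tau_j)v_n^j+\tau_jv_n^{j-1}$. Convexity gives

$$\big[\eta_+(v_{n+1}^j)-\eta_+(v_n^j)\big]/\tau_j\le\eta_+(v_n^{j-1})-\eta_+(v_n^j).\tag{3}$$

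Suppose $s=\Delta y_n>0$. Choose $J$ with $y_{n-1}=u_{n-1}^J$, and put $a=v_n^J\ge s$. If $J=K$, then $\eta_+(v_n^K)\ge s^2$.

If $J<K$, put $\tau=\tau_{J+1}$ and $g=u_{n-1}^{J+1}-u_{n-1}^J\ge0$. Then $v_n^{J+1}=-\tau g\le0$ and $s\le u_n^{J+1}-u_{n-1}^J=(1-\tau)g$. Consequently

$$v_{n+1}^{J+1}=\tau\big(a-(1-\tau)g\big)\le\tau(a-s).$$

For $j=J+1$, the left side of (3) is thus at most $\tau(a-s)^2\le a^2-s^2$, while the right side is $a^2$. This instance of (3) has slack at least $s^2$.

Let $S_n=\sum_{j\ge2}\eta_+(v_n^j)/\tau_j\ge0$. Summing (3) over $j$ gives, in every case,

$$S_{n+1}-S_n+\eta_+(\Delta y_n)\le\eta_+(v_n^1).$$

Hence $\eta_+(\Delta y_n)\precsim\eta_+(v_n^1)$.

*Parallel rule, decreases.* Let $\sigma_n$ be the rate of a target attaining $y_n$, and put $g=x_n-y_{n-1}$. Using the minimizers at times $n$ and $n-1$ respectively, we get

$$\sigma_ng\le\Delta y_n\le\sigma_{n-1}g.\tag{4}$$

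If $\Delta y_n<0$, then $g<0$ and $\Delta y_n\ge\tau_1g\ge\tau_1(x_n-u_{n-1}^1)=v_n^1$. Hence $\eta_-(\Delta y_n)\le\eta_-(v_n^1)$.

*Parallel rule, increases.* Put $h_n=x_n-y_n$. If $h_n>0$, then $\sigma_n<1$ and we set $S_n=\sigma_nh_n^2/(1-\sigma_n)$. Otherwise set $S_n=0$. It suffices to show that

$$S_n+\eta_+(\Delta y_n)\le S_{n-1}+\eta_+(\Delta x_n).\tag{5}$$

If $g\le0$, then (4) gives $\Delta y_n\le0$ and $h_n=g-\Delta y_n\le0$, so the left side vanishes.

If $g>0$, then $\Delta y_n=\rho g$ with $\sigma_n\le\rho\le\sigma_{n-1}$. Thus $h_n=(1-\rho)g$ and $S_n\le\rho(1-\rho)g^2$. The left side of (5) is at most

$$\rho g^2\le\sigma_{n-1}(h_{n-1}+\Delta x_n)^2.$$

When $h_{n-1}\le0$, this is at most $\eta_+(\Delta x_n)$. When $h_{n-1}>0$, apply $(h+f)^2\le h^2/(1-\sigma)+f^2/\sigma$ with $f=\max(\Delta x_n,0)$. This proves (5). ∎

### 4.2 Convergence of successively pruned TD learning

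**Theorem 1.** *Consider (1) with the serial or the parallel rule. For every problem, every $K$, all rates $\tau_j$, every admissible $\Lambda$ and all initial values in $\mathcal V$, the online function and all targets converge geometrically to $Q^\star$.*

*Proof.* Differencing (1) gives

$$\Delta Q_{n+1}=(I-\Lambda)\Delta Q_n+\Lambda\,\gamma\Pi P\,\Delta Y_n.$$

Apply (2) with $\eta(v)=v^2$ in an orthonormal eigenbasis of $\Lambda$. Then apply Lemma 2 at each $z\in X$ and sum with weights $\mu(z)$. We obtain

$$\|\Delta Q_{n+1}\|^2\precsim\gamma^2\|\Delta Y_n\|^2\precsim\gamma^2\|\Delta Q_n\|^2.$$

The partial sums $E_N$ of $\|\Delta Q_n\|^2$ thus satisfy $E_N\le E_{N+1}\le\gamma^2E_N+\text{const}$, so they are bounded.

By (2), the increments of each target are also square summable. The update rules then give $U_n^j-Q_n\to0$, and hence $Y_n-Q_n\to0$. Since $\Lambda$ is invertible, (1) gives $\Pi TQ_n-Q_n\to0$. Therefore

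$$\|Q_n-Q^\star\|\le\|\Pi TQ_n-Q_n\|/(1-\gamma)\to0.$$

For the rate, let $Z_n=(Q_n-Q^\star,U_n^1-Q^\star,\dots,U_n^K-Q^\star)$. Then $Z_{n+1}=H(Z_n)$, where $H$ is Lipschitz and positively homogeneous. Every unit vector has a neighbourhood on which some iterate of $H$ has norm below $1/2$. By compactness and homogeneity, every orbit halves its norm within a bounded number of steps. Hence

$$\|H^n(Z)\|\le A\rho^n\|Z\|\tag{6}$$

for some $A<\infty$ and $\rho<1$. ∎

For the sliding window with exact fitting, the rate is explicit and linearity is not needed.

**Theorem 2.** *Let $\mathcal T:\mathbb R^X\to\mathbb R^X$ be any $\gamma$-contraction in $\|\cdot\|$. Set $Q_n=Q_0$ for $n\le0$ and $Q_{n+1}=\mathcal T\min(Q_n,\dots,Q_{n-K+1})$ for $n\ge0$. Then $Q_n$ converges to the fixed point of $\mathcal T$, and*

$$\|Q_{n+1}-Q_n\|\le\gamma^{n/K}\|Q_1-Q_0\|.$$

*A one-state problem attains equality at every multiple of $K$.*

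*Proof.* Consider one coordinate $x_n$ and its window minimum $y_n$. If $y_n<y_{n-1}$, then $y_n=x_n$ and $y_{n-1}\le x_{n-1}$. If $y_n>y_{n-1}$, then $y_{n-1}=x_{n-K}$ and $y_n\le x_{n-K+1}$. Thus

$$(\Delta y_n)^2\le\eta_-(\Delta x_n)+\eta_+(\Delta x_{n-K+1}).$$

Put $\beta=\gamma^{-2/K}$ and $E_N=\sum_{n=1}^N\beta^n\|\Delta Q_n\|^2$. Since $\Delta Q_n=0$ for $n\le0$,

$$E_{N+1}-E_1\le\gamma^2\beta\sum_{n=1}^N\beta^n\|\Delta Y_n\|^2\le\gamma^2\beta^KE_N=E_N.$$

So $E_{N+1}-E_N\le E_1$, which is the stated bound. The sequence is Cauchy, and its limit is fixed by $\mathcal T$. For equality, take $\mathcal Tx=1+\gamma x$ and $Q_0=0$, which give $Q_n=\sum_{0\le i<\lceil n/K\rceil}\gamma^i$. ∎

Projection onto a closed convex set is nonexpansive, so Theorem 2 covers least-squares fitting over any closed convex class of functions.

We next replace expected updates by samples. A round ends when its step sizes add up to a fixed $\omega>0$. With $\alpha_t=1/t$ and the sliding window, the stored functions then date from times near $t,e^{-\omega}t,e^{-2\omega}t,\dots$. Small step sizes alone do not force them to agree.

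> **Algorithm 1: Successively Pruned TD Learning**
>
> Initialize $\theta$ and the $K$ targets. Follow the policy along one trajectory $(z_t,r_t)$.
>
> **For** rounds $n=0,1,\dots$:
>
> 1. Set $Y_n=\min_jU_n^j$.
> 2. Repeat $\theta\leftarrow\theta+\alpha_t\phi(z_t)\big[r_t+\gamma Y_n(z_{t+1})-\phi(z_t)^\top\theta\big]$ on successive transitions, until the step sizes of this round sum to at least $\omega$.
> 3. Set $Q_{n+1}=\Phi\theta$ and update the targets by the serial or the parallel rule.

**Theorem 3.** *Suppose that:*

*1) the rewards are bounded, and $r_t$ has conditional mean $R(z_t)$ given the history up to $z_t$;*

*2) the step sizes are deterministic and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.*

*Then $\Phi\theta\to Q^\star$ almost surely in Algorithm 1, for every problem, every $K$ and every $\omega>0$.*

*Proof.* Within a round, the vector $(\theta,Y_n,1)$ is multiplied at step $t$ by $I+\alpha_tM_t$. The bounded matrix $M_t$ depends only on $(z_t,r_t,z_{t+1})$. Let $\hat M(z_t)$ be its conditional mean and $\bar M$ its stationary mean.

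By irreducibility, the Poisson equation $\hat M-\bar M=V-PV$ has a solution. Hence $M_t-\bar M$ is a bounded martingale difference plus $V(z_t)-V(z_{t+1})$. Martingale convergence and Dirichlet's test show that $\sum\alpha_t(M_t-\bar M)$ converges almost surely. Fix a sample path on which it does.

The partial products $A_t$ within a round are uniformly bounded and have increments $O(\alpha_t)$. With sums starting at the beginning of the round,

$$A_t=I+\sum_{i<t}\alpha_i\bar MA_i+\sum_{i<t}\alpha_i(M_i-\bar M)A_i.$$

By summation by parts, the last sum tends to zero as $n\to\infty$, uniformly within round $n$. The discrete Gronwall inequality gives $A_t=\exp(\sum_{i<t}\alpha_i\bar M)+o(1)$, again uniformly.

The matrix $e^{\omega\bar M}$ performs (1) with $\Lambda=I-\exp(-\omega\Phi\Phi^\top D)$. In the notation of Theorem 1,

$$\|Z_{n+1}-H(Z_n)\|\le o(1)(1+\|Z_n\|).$$

Choose $m$ with $A\rho^m\le1/2$ in (6). Since $H$ is Lipschitz,

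$$\|Z_{n+m}\|\le\tfrac12\|Z_n\|+o(1)(1+\|Z_n\|),$$

and so $Z_n\to0$. Finally, every $e^{s\bar M}$ fixes $(\theta^\star,Q^\star,1)$, where $\Phi\theta^\star=Q^\star$. The iterates inside the rounds therefore converge too. ∎

## 5 DIVERGENCE OF SUCCESSIVELY PRUNED DQN

Fix periods $1=c_1\le\dots\le c_K=c$ with $c\ge2$, and let $p$ be their least common multiple. Round $n$ uses the iterates indexed by

$$W_n=\{c_j\lfloor n/c_j\rfloor:1\le j\le K\},\qquad n\in W_n\subset(n-c,n].$$

A periodic refresh can merge two consecutive increments into one, which increases their sum of squares. We will use this to assemble $d$ unit impulses into a single jump of height proportional to $d$. Making $d$ copies of an impulse costs only a factor of order $\sqrt d$, so the net gain is unbounded. Lemma 3 turns a gain above one into divergence, Lemma 4 converts jumps back into impulses, and Theorem 4 does the assembly.

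### 5.1 From circuits to Markov chains

A *signal* is a finitely supported function $\mathbb Z\to\mathbb R$. Let $\delta_k$ be the unit impulse at $k$, and define

$$(\Psi x)_{n+1}=\max_{k\in W_n}x_k,\qquad(\bar\Psi x)_{n+1}=\min_{k\in W_n}x_k.$$

Both maps are positively homogeneous and commute with shifts by $p$. Also $\Psi(-x)=-\bar\Psi x$.

A *circuit* has finitely many wires, each holding a signal, and a finite list of gates executed in order. Initially all wires except the input wire hold zero. A *gate* acts on some wires through a symmetric matrix $0\preceq G\preceq I$. It *reads* the signals $(\Psi x_i)_i$ and overwrites these wires with $G(\Psi x_i)_i$. Two kinds of gate recur.

- A *delay* has one wire and $G=1$, so it applies $\Psi$.
- A *transfer* with matrix $B\ne0$ applies $B/(2\|B\|)$ to the signals it reads and writes the result on fresh wires. It exists by Lemma 1. The old wires are then abandoned.

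Each transfer below acts on all wires still in use. By homogeneity, we can omit the factors $1/(2\|B\|)$ while describing the signals and multiply them in at the end.

**Lemma 3.** *Suppose a circuit maps the input $\delta_0$ to $g\delta_N$ on a different wire, where $g>1$ and $N$ is a positive multiple of $p$. Then for every $\gamma$ close enough to one, (1) with the periodic rule and $\Lambda=I$ diverges exponentially on some deterministic cycle with zero rewards.*

*Proof.* Placing $m$ copies of the circuit in series replaces $(g,N)$ by $(g^m,mN)$ and only shifts and scales the signals. We may therefore assume that the signals read by any one gate are supported in a common interval of length at most $N-c$.

Now let every gate multiply its output by $\gamma$. We adjust the gates in order, so that each signal equals its former value times a positive factor tending to one as $\gamma\to1$. Suppose the signals entering a gate have factors $\sigma_i$. Put $\sigma=\min_i\sigma_i$ and $E=\operatorname{diag}(\sigma/\sigma_i)$, and replace $G$ by $EGE$. This is again a gate, and its $i$-th output has factor $\gamma\sigma^2/\sigma_i$. For $\gamma$ close to one, the new gain, still denoted $g$, exceeds one.

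By Lemma 1, fresh wires make every gate an orthogonal projection. End every wire except the output wire with a gate $G=0$. Order the wires cyclically, with the output wire just before the input wire.

The states are the pairs consisting of a gate and one of its wires. List them wire by wire, in order of execution, and let each state move to the preceding one in this cyclic list. Then $P$ is a single cycle and $\mu$ is uniform. Let $\Pi$ be the direct sum of the gate matrices, let the features span its range, and set $R=0$.

Let $x(z)$ be the signal written at state $z$. The signal entering each state is the one written at the state it moves to, with one exception. The first state of the input wire receives $\delta_0$, while the state it moves to holds $g\delta_N$. The superposition

$$\hat x_n=\sum_{k\in\mathbb Z}g^kx_{n-kN}$$

removes this exception, because it maps $\delta_0$ and $g\delta_N$ to the same sequence. It also commutes with $\Psi$, because no $W_n$ meets two of the translated supports. Hence

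$$\hat x_{n+1}=\gamma\Pi P\max_{k\in W_n}\hat x_k.$$

Thus $Q_n=-\hat x_n$ lies in $\mathcal V$ and solves (1). For $n\ge0$ we have $W_n\subset[0,n]$, so this is the run started with all targets equal to $Q_0$. It satisfies $Q_0\ne0$ and $Q_{n+N}=gQ_n$. ∎

### 5.2 Motion of jumps

Define $F(r)=1+\max_jc_j\lceil r/c_j\rceil$. Then $\min W_n\ge r$ exactly when $n+1\ge F(r)$. For integers $l<r$, this gives

$$\bar\Psi\mathbf 1_{[l,r)}=\mathbf 1_{[F(l),\,r+1)},\qquad\Psi\mathbf 1_{[l,r)}=\mathbf 1_{[l+1,\,F(r))}.\tag{7}$$

The first identity always holds, possibly with an empty interval. The second holds if $r-l\ge c$ or $l\equiv-1\pmod p$, since either condition gives $\min W_n\ge l$ for $n\ge r$. On a nonnegative signal $x$, both maps act separately on each level set $\{x>s\}$, $s\ge0$.

The map $F$ is nondecreasing and satisfies

$$F(r+p)=F(r)+p,\quad r+1\le F(r)\le r+c,\quad F(-1)=F(0)=1,\quad F(1)=c+1.$$

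It never takes the value $0$. Indeed, the maximum defining it is attained at some $c_j\ge2$, which cannot divide $-1$.

Since $F(r)\le1$ for $r\le0$, the orbit of $1-p$ under $F$ reaches $1$, say after $q$ steps. Its first step has length $c\ge2$, so $q<p$. Let $O$ be this orbit together with its translates by multiples of $p$, and let $b$ be its last point before $1$. Then $b\le-1$, so $F(b)=F(b+1)=1$. Consequently

$$F^q(r)=r+p\quad(r\in O),\qquad F^q(b)=F^q(b+1)=b+p.\tag{8}$$

The second identity expresses the merging of two consecutive jumps.

A *cliff at $l$* is a signal that is zero before $l$, positive at $l$, and nonincreasing from $l$ on. Its *height* is its value at $l$. Its nonempty level sets are intervals $[l,r)$. We call these numbers $r$ its *ends*, and the least $r-l$ its *width*. We need the following fact.

**(W)** *If $u$ is a cliff at $l$, then $\Psi^tu$ is a cliff at $l+t$ of the same height. Its width is nondecreasing in $t$ and tends to infinity, and its ends lie in $O$ for large $t$.*

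To see this, note that $\{n:k\in W_n\}$ is an interval starting at $k$. So $\Psi$ maps any interval $[l,r)$ to some $[l+1,r')$ with $r+1\le r'\le F(r)$. An end therefore cannot skip a point of $1+p\mathbb Z$, and from such a point it advances by $c\ge2$. Once the width reaches $c$, the ends follow $F$ by (7), and they stay in $O$ from their next visit to $1+p\mathbb Z$.

**Lemma 4.** *Let $u$ be a cliff of height $h$. Using delays and three transfers whose matrices do not depend on $u$, one can produce cliffs $f,f'$ of height $h$, with $f$ at some $n_0$, such that*

$$\Psi^tf-\Psi^tf'=h\delta_{n_0+t}\qquad\text{for all }t\ge0.$$

*Proof.* By (W), choose $s\ge1$ such that $w=\Psi^su$ has width at least $(p+2)c$, has its ends in $O$, and is a cliff at $l-q$ with $l\equiv-1\pmod p$.

Put $u'=\Psi^qw$ and $u''=\bar\Psi^pw$. By (7), these are cliffs of height $h$ at $l$ and at $m=F^p(l-q)\ge l-q+p>l$. By (7) and (8), each end $r$ of $w$ becomes $r+p$ in both. Therefore $u'-u''=h\mathbf 1_{[l,m)}$. Define

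$$f=\Psi(u'-u'')+\bar\Psi u'',\qquad f'=\bar\Psi u'.$$

By (7), the first term of $f$ is $h\mathbf 1_{[l+1,F(m))}$ and the second is a cliff at $F(m)$. So $f$ is a cliff at $n_0=l+1$, while $f'$ is a cliff at $F(l)=l+2$. They have the same ends at every level, and both have width at least $c$. The required identity follows from (7).

The three transfers are as follows.

1. The first reads $w$ and writes $(w,-w)$.
2. After $q-1$ and $p-1$ delays on these two wires, the second reads $(u',-u'')$ and writes $(u'-u'',-u'',-u')$.
3. The third reads $(\Psi(u'-u''),-\bar\Psi u'',-\bar\Psi u')$ and writes $(f,f')$. ∎

### 5.3 Divergence of the periodic rule

**Theorem 4.** *For any periods $1=c_1\le\dots\le c_K$ with $c_K\ge2$, there is $\gamma_0<1$ with the following property. For every $\gamma\in(\gamma_0,1)$, there are a deterministic one-action cycle with zero rewards, linear features and an initial function $Q_0$ such that (1), with exact fitting and the periodic rule, diverges exponentially. In particular, this holds for the SPDQN schedule for every $K\ge2$.*

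*Proof.* We build a circuit for Lemma 3. Fix $d\ge1$ and set $w_{d+1}=2$. For $i=d,\dots,1$, use (W) to choose $t_i\ge1$ such that $\Psi^{pt_i}\delta_b$ has width at least $w_{i+1}$, and set $w_i=w_{i+1}+pt_i$.

*Copying.* Apply Lemma 4 to $\delta_0$. Delay both outputs equally, until the next gate reads a pair $(f,f')$ in which $f$ is a cliff at some $b_0\equiv b\pmod p$ of width at least $w_1+p$. One transfer then writes $(f,-f)$ on two main wires, along with $d$ copies of $(f,f')$. Its matrix has norm $\sqrt{d+2}$.

Delay the main wires so that the next gate reads $(u,-v)$, where $u=\Psi^pf$ and $v=\bar\Psi^qf$. By (7), (8) and (W), both are cliffs at $b_1=b_0+p$, of height one and width at least $w_1$.

*Stage $i=1,\dots,d$.* Suppose the gate reads $(u,-v)$ on the main wires, where $u,v$ are cliffs at $b_i\equiv b\pmod p$ with widths at least $w_i$ and heights $h\ge k\ge1$. Delay the $i$-th copy so that the same gate reads from it a pair $(y,y')$ with $y-y'=\delta_{b_i}$.

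On these four wires use the projection $I-\nu\nu^\top/4$, where $\nu=(1,1,-1,1)^\top$. It writes $(\tilde u,-\tilde v)$ on the main wires, with

$$\tilde u=\frac{3u+v+\delta_{b_i}}4,\qquad\tilde v=\frac{u+3v-\delta_{b_i}}4.$$

Put $b_{i+1}=b_i+pt_i$. The signal $\tilde u$ is a cliff at $b_i$ of height $h'=(3h+k+1)/4$. By the choice of $t_i$, the signal $\Psi^{pt_i}\tilde u$ is a cliff at $b_{i+1}$ of that height and of width at least $w_{i+1}$.

The signal $\tilde v$ is nonnegative. Its maximum is $k'=(h+3k)/4$, because $w_i\ge2$. Its level sets have the form $[b_i,r)$ or $[b_i+1,r)$, with $r\ge b_i+w_i$. By (7) and (8), $\bar\Psi^{qt_i}$ maps both forms to $[b_{i+1},r+qt_i)$. So $\bar\Psi^{qt_i}\tilde v$ is a cliff at $b_{i+1}$ of height $k'$ and width at least $w_{i+1}$. The added impulse has survived, and the subtracted one has been erased.

After $pt_i-1$ and $qt_i-1$ delays on the two main wires, the hypothesis holds for stage $i+1$, with

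$$h'\ge k'\ge1,\qquad h'+k'=h+k+\tfrac14.$$

*Output.* After $d$ stages, the first main wire holds a cliff of height $h\ge d/8$. Abandon the other wires and apply Lemma 4. Further delays and a transfer with matrix $(1,-1)$ give $h\delta_N$, where $N$ can be taken to be a positive multiple of $p$.

We used eight transfers. One has a matrix of norm $\sqrt{d+2}$, and the other seven have fixed matrices. Restoring their factors, the gain is at least $\kappa d/\sqrt{d+2}$ for an absolute constant $\kappa>0$. This exceeds one for large $d$, and Lemma 3 applies. ∎

The divergence needs the features, the minimum and the schedule together. With a table, the iteration contracts in the maximum norm. With the average of the targets in place of their minimum, it contracts in $\|\cdot\|$. With the last $K$ snapshots, which use the same memory, it converges by Theorem 1.

## 6 CONCLUSION

Successive pruning preserves the convergence of on-policy linear TD learning for every discount factor when the targets form a sliding window or are softly updated in series or in parallel. The periodic schedule of SPDQN loses this guarantee already with two targets. Replacing the oldest target at each refresh restores it at no extra memory cost.

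Three questions remain. 1) Our $\gamma_0$ is very close to one, and Theorem 4 exhibits a specially built problem and starting point. We have not determined the critical discount factor of the SPDQN schedule, and we do not claim that it diverges on standard benchmarks. 2) We have not treated the alternative schedule mentioned in [15], which copies each target from its predecessor with a different period. 3) Our convergence theorems fix the policy, so control with a changing policy needs further work.
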